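# The Number of Non-Uniform Tracks in Optimal Depot Parking

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Vehicle Positioning Problem (VPP) asks how to park vehicles of $t$ types on the tracks of a depot with little shunting. Uniform tracks, which hold a single type, are preferred because they are robust. We ask how many non-uniform tracks an optimal solution can be forced to use. We consider unit size vehicles and FIFO tracks of a common size $\beta$, assume that all arrivals precede all departures, and minimize first crossings. For every fixed $t\ge2$, the worst case over all numbers of tracks is $\beta^{1-1/(t-1)}$, up to a factor polylogarithmic in $\beta$. For two types it is still unbounded. The lower bounds come from instances that need no shunting and for which the known counting bound is a single non-uniform track. In contrast, every depot with at least $t$ tracks has a solution with at most $t$ non-uniform tracks and at most $t-1$ first crossings.

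## 1 Introduction

The Vehicle Positioning Problem (VPP) concerns buses or trams that enter a depot in the evening and leave it for timetabled trips in the morning. Every trip asks for a vehicle of a certain type. The vehicles wait on tracks that work as queues, and a vehicle that is not at the front when it is needed causes *shunting*. A track is *uniform* if it holds only one type. Such a track needs no shunting in whatever order its vehicles arrive, so a planner wants as many uniform tracks as possible.

The problem goes back to Winter and Zimmermann [10], and Gallo and Di Miele [4] treated bus depots with FIFO lanes; see Döring, Kursawe, Sander, and Skretas [3] for a recent overview. Hamdouni, Desaulniers, Marcotte, Soumis, and van Putten [6] obtain robust plans by allowing only one or two blocks of equal vehicles per track. Borndörfer and Cardonha [1] introduced the first crossings objective and use uniform tracks to start a column generation algorithm, see also Cardonha [2]. They derive a lower bound $B_{NU}<t$ on the number of non-uniform tracks by counting vehicles, and they give instances whose optimal solutions need $B_{NU}+1$ of them [1, Proposition 4 and Theorem 9]. To our knowledge, no larger excess is known, and it has not been asked how large the excess can be.

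We answer this question for every fixed number $t$ of types, up to polylogarithmic factors, in the single period model of [1] with unit size vehicles and first crossings as the objective. One might expect the number of non-uniform tracks to be bounded in terms of $t$. This is false already for $t=2$. The number is governed by the track size $\beta$, and its growth exponent is $1-1/(t-1)$. Three types, for example, can force about $\sqrt\beta$ non-uniform tracks while $B_{NU}=1$, and they can never force much more.

Some of our tools come from elsewhere. We use the arch factorization of words of Hébrard [7], applied recursively to smaller alphabets as in Karandikar, Kufleitner, and Schnoebelen [8]. We also use König's edge coloring theorem [9] and the standard device of iterating until a set of monotone quantities stabilizes. The exchange in Proposition 1 resembles the splicing of processors by Gonzalez and Sahni [5].

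## 2 The Vehicle Positioning Problem

An instance has $m$ tracks of size $\beta$ and $n\le m\beta$ vehicles of unit size. The *arrivals* and the *departures* are each numbered $1,\dots,n$ in order of time, and all arrivals precede all departures. Their types form an *arrival word* $u$ and a *departure word* $v$ over an alphabet of $t$ types. Every type occurs equally often in $u$ and $v$.

We view the assignment of an arrival $a$ to a departure $d$ of the same type as a *point* $(a,d)$ of that type in the plane. A *matching* puts at most $\beta$ points on every track and uses every arrival and every departure exactly once. The points of a track are ordered by arrival. Two points $(a,d)$ and $(a',d')$ of a track form a *crossing* if $a<a'$ and $d>d'$, and a *first crossing* if they are also consecutive. A matching is *optimal* if it minimizes the number of first crossings.

A track without first crossings increases in both coordinates and has no crossings at all. We call it a *chain*. Any $k$ arrivals and $k$ departures of one type form a chain when they are assigned in order. A track is *full* if it has $\beta$ points, and *non-uniform* if it has at least two types. If there are $t_i$ vehicles of type $i$, the counting bound of [1] for a full depot is
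$$B_{NU}=\frac1\beta\sum_{i=1}^t (t_i \bmod \beta).$$

Let $N(t,\beta)$ be the least number such that every instance with at most $t$ types and track size $\beta$ has an optimal matching with at most $N(t,\beta)$ non-uniform tracks.

**Theorem 1.** *For every $t\ge2$ there are constants $c_t,C_t>0$ such that, for all sufficiently large $\beta$,*
$$c_t\,\beta^{1-1/(t-1)}\le N(t,\beta)\le\beta^{1-1/(t-1)}(\log\beta)^{C_t}.$$
*Moreover, $N(2,\beta)\ge\lfloor\log_{10}\beta\rfloor-2$.*

The lower bounds are Theorems 2 and 3, and the upper bound is Theorem 4. We first show that nearly optimal matchings behave quite differently.

**Proposition 1.** *If $m\ge t$, there is a matching with at most $t$ non-uniform tracks and at most $t-1$ first crossings.*

*Proof.* Assign the arrivals and departures of each type in order. Deleting a point from a track never increases the number of first crossings. We may therefore add dummy points of one type, last in both orders, until $n=m\beta$. As long as more than $t$ tracks are unused, some type has at least $\beta$ points left, and we fill a uniform track. We then put the remaining $t\beta$ points on $t$ tracks, one per type, ignoring the size limit.

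Suppose that one of these tracks has more than $\beta$ points and another has fewer. Exchange their parts with arrival greater than $x$. As $x$ runs from $0$ to $n$, the new size of the first track moves from one old size to the other in steps of at most one. For some $x$ it equals $\beta$. At most $t-1$ such exchanges therefore make all tracks full.

An exchange creates at most two new consecutive pairs. If it creates two, it replaces consecutive departures $d_1,d_1'$ and $d_2,d_2'$ by $d_1,d_2'$ and $d_2,d_1'$. An increase by two first crossings would require $d_1<d_1'<d_2<d_2'<d_1$. Hence each exchange costs at most one. ☐

## 3 Lower Bounds

All instances in this section have $n=m\beta$. All their vehicles have the same type $A$, with at least one and fewer than $\beta$ exceptions. Hence $B_{NU}=1$. We call such an instance *rigid* if it has a matching without crossings, and if all $m$ tracks are non-uniform in every such matching. A rigid instance shows that $N(t,\beta)\ge m$.

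### 3.1 Three or More Types

Let $\tau=\tau_1\cdots\tau_m$ be a word without the letter $A$. We say that a word $W$ *reaches* position $j$ if adjacent letters of $W$ are different and the leftmost embedding of $W$ as a subsequence of $\tau$ ends at $j$.

**Proposition 2.** *Suppose that $W_i$ reaches position $m+1-i$ for $i=1,\dots,m$, and that $b=\sum_i|W_i|<\beta$. Let $k_j$ be the number of words $W_i$ whose leftmost embedding uses position $j$. Then the following instance on $m$ tracks is rigid:*
$$u=A^{m\beta-b}\,\tau_1^{k_1}\cdots\tau_m^{k_m},\qquad v=A^{\beta-|W_1|}W_1\cdots A^{\beta-|W_m|}W_m .$$

*Proof.* The leftmost embeddings give a matching whose tracks are chains spelling $A^{\beta-|W_i|}W_i$.

Consider any matching without crossings. By the form of $u$, the points of type $A$ come first on every track. Suppose that $j$ tracks serve departures in the factors $W_1,\dots,W_i$ of $v$. These tracks have at least $j\beta-b>(j-1)\beta$ points of type $A$, all of which depart before the end of $W_i$. There are fewer than $i\beta$ such departures, so $j\le i$.

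We show by induction that, for every $i$, some track serves all departures of $W_i$ and otherwise only type $A$. Assume this for $1,\dots,i-1$. By the preceding paragraph, a single further track serves all of $W_i$. Its word continues with $W_i$ after the initial letters $A$. It remains to show that the word ends there.

Call $\tau_j^{k_j}$ the $j$-th block of $u$, and let $Z$ be the union of the last $i$ blocks. Adjacent letters of a word $W_k$ lie in different blocks. Thus any embedding of $W_k$ in $u$ puts each letter in the block prescribed by the leftmost embedding in $\tau$, or in a later block. The leftmost embeddings of $W_1,\dots,W_i$ already account for all of $Z$, because the other words end earlier. Hence the copies of $W_1,\dots,W_i$ on our $i$ tracks use every arrival in $Z$. The last letter of $W_i$ lies in $Z$, so no arrival is available for a further point. ☐

For example, $\tau=BCBC$ and $\beta=11$ give the instance
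$$u=A^{34}\,BBBB\,CCC\,BB\,C,\qquad v=A^7BCBC\;A^8BCB\;A^9BC\;A^{10}B .$$
It has three types, and it avoids shunting only if all four tracks are non-uniform.

**Theorem 2.** *Let $t\ge3$, $s=t-1$, and $h=\lfloor(\beta/s)^{1/s}/2\rfloor\ge1$. There is a rigid instance with $t$ types and at least $h^{s-1}$ tracks of size $\beta$.*

*Proof.* Let the types be $A,B_1,\dots,B_s$, and define
$$\tau^{(1)}=B_1,\qquad \tau^{(k)}=\big(\tau^{(k-1)}B_k\big)^h .$$
We claim that every position of $\tau^{(k)}$ is reached by a word of length less than $2hk$. This is clear for $k=1$. For $k>1$, the $g$-th letter $B_k$ is reached by $(B_1B_k)^g$. If $W$ reaches a position of $\tau^{(k-1)}$, then $(B_1B_k)^gW$ reaches this position in copy number $g+1$, for $0\le g<h$. This proves the claim.

The length $m$ of $\tau^{(s)}$ lies between $h^{s-1}$ and $(2h)^{s-1}$. The chosen words have total length less than $s(2h)^s\le\beta$, and Proposition 2 applies. ☐

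### 3.2 Two Types

A *run* of a word is a maximal factor of equal letters. The *skeleton* of a word $W$ arises by shrinking every run to one letter, and $W^+$ arises by adding one letter to every run.

**Theorem 3.** *For $\beta\ge1000$ there is a rigid instance with two types and $m=\lfloor\log_{10}\beta\rfloor-2$ tracks of size $\beta$.*

*Proof.* We construct rigid instances $(u_k,v_k)$ on $k$ tracks, for $k=1,\dots,m$. The two words have the same skeleton $\sigma_k$, which begins and ends with $B$. Let $b_k$ be the number of letters $B$ in $u_k$. We start with $u_1=v_1=BA^{\beta-2}B$. Given $(u_k,v_k)$, put $g=3b_k+1$ and
$$M=A^xB^gA^yB^gA^z,\qquad W=\sigma_kM\sigma_k,$$
$$u_{k+1}=u_k^+M\sigma_k,\qquad v_{k+1}=\sigma_kMv_k^+ ,$$
where $x,y,z$ are as equal as possible subject to $|W|=\beta$. The skeleton $\sigma_k$ has at most $b_k$ letters of each type. Therefore $b_{k+1}\le 3b_k+2g\le10b_k$, and $b_k\le10^k\le\beta/100$ throughout. In particular, $0<x,y,z\le\beta/3$.

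The words $W$, $u_{k+1}$, and $v_{k+1}$ have the same skeleton. Every embedding of $W$ in one of the other two words thus maps the $j$-th run into the $j$-th run. Such embeddings exist, and deleting them leaves $u_k$ and $v_k$. By induction, it suffices to show that every matching of $(u_{k+1},v_{k+1})$ without crossings has a track spelling $W$.

Every track has at least $0.99\beta$ points of type $A$. Let $U_1,U_2$ and $V_1,V_2$ be the two runs $B^g$ of $M$ in $u_{k+1}$ and in $v_{k+1}$, respectively. Fewer than $0.35\beta$ letters $A$ precede $V_1$, and fewer than $0.7\beta$ precede $V_2$. Likewise, fewer than $0.35\beta$ follow $U_2$, and fewer than $0.7\beta$ follow $U_1$.

No point lies in $U_2\times V_1$, since its track would have fewer than $0.7\beta$ points of type $A$. In either word, fewer than $g$ letters $B$ lie outside the two runs. Hence there are points $p\in U_1\times V_1$ and $q\in U_2\times V_2$. Every point of type $A$ on the track of $p$ or of $q$ departs before $V_2$ or arrives after $U_1$. There are fewer than $1.4\beta$ such points, so $p$ and $q$ lie on the same track.

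This track has fewer than $0.7\beta$ points of type $A$ before $p$ or after $q$, so it has some between them. The latter use the middle run $A^y$ in both words, and they are consecutive on the track. The points before them spell a subsequence of $\sigma_kA^xB^g$, as their departures show. The points after them spell a subsequence of $B^gA^z\sigma_k$, as their arrivals show. The track therefore spells a subsequence of $W$. Since it is full, it spells $W$. ☐

## 4 The Upper Bound

We show that a large set of non-uniform chains can be replaced by chains of which only few are non-uniform. The plan is to dissolve most of the tracks, to sort their vehicles by type, and to put the remainders modulo $\beta$ on tracks of the form $A\cdots AB\cdots B$ or $B\cdots BA\cdots A$. Points that arrive very late and depart very early, or vice versa, fit on neither form. We deal with them by rebuilding the ends of a few surviving tracks, called carriers.

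Throughout this section, $t\ge2$ is fixed and $\beta$ is sufficiently large. Implied constants depend only on $t$. We use the parameters
$$\lambda=\lceil2\log_2\beta\rceil+1,\qquad \ell=\big\lceil\beta^{1/(t-1)}/\lambda^3\big\rceil,\qquad H=4t^2\lambda^2,$$
$$\varepsilon=\frac1{72t\lambda H},\qquad \mu=2tH\ell,\qquad L=6\lambda H\mu .$$
Note that $\ell\le\mu\le\beta/(4t)$.

### 4.1 Families, Tails, and Marks

A *family* is a set of at most $\beta$ non-uniform chains of a matching with two properties:

- There is a type $A$ with at least $\beta/(2t)$ points on every track of the family.
- Every type is either *heavy*, with at least $\ell$ points on every track of the family, or *light*, with fewer than $\ell$ points on every such track.

Type $A$ is heavy, so the number $s$ of light types is at most $t-1$. A family has fewer than $2^\lambda$ points.

On every track we fix a median point of type $A$, its *center*. At least $\beta/(4t)$ points of type $A$ lie on either side of the center, counting the center itself. The *box* of a family $F$ is the smallest rectangle $[a_F^-,a_F^+]\times[d_F^-,d_F^+]$ that contains its centers.

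Fix $F$. The *tail* of a track consists of its points with arrival greater than $a_F^+$. These points follow the center. Exchanging the coordinates maps chains to chains, and so does reversing both orders. These symmetries give four *directions*, whose tails are defined by $a>a_F^+$, $a<a_F^-$, $d>d_F^+$, and $d<d_F^-$. Every point of $F$ outside the box lies in some tail. We describe all constructions in the first direction and carry them out in all four.

Let $G\subseteq F$. In Sections 4.1 and 4.2, we count only arrivals of tail points of $G$. Let $\nu(y)$ be the number of arrivals at or after position $y$, and let $\nu_B(I)$ be the number of arrivals of type $B$ in an interval $I$. For $R\in\mathcal R=\{0,1,2,4,\dots,2^\lambda\}$, let $e(R)$ be the $R$-th last arrival. We put $e(0)=\infty$, and $e(R)=-\infty$ if there are fewer than $R$ arrivals.

For a set $\Sigma$ of at least two light types, a *$\Sigma$-step* leads from a position $x$ to the first position $x'$ such that $[x,x']$ contains arrivals of all types in $\Sigma$. Then $x'>x$, and $[x,x')$ misses a type of $\Sigma$. An *address* consists of

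- sets $\Sigma_s\supset\dots\supset\Sigma_1$ of light types with $|\Sigma_k|=k$,
- integers $i_s,\dots,i_2$ between $0$ and $L$, and
- an integer $i_1=jq$, where $j$ is an integer between $0$ and $1/\varepsilon$ and $q\le2^\lambda$ is a power of two.

To find the *mark* of an address, start at $a_F^++1$ and make $i_k$ many $\Sigma_k$-steps for $k=s,\dots,2$. Then go to the $i_1$-th arrival of the type in $\Sigma_1$ at or after the current position, or stay if $i_1=0$. An impossible move leads to $\infty$, which we always count as a mark.

The *counters* of $G$ are the numbers $\nu_B([y,e(R)))$, where $y$ is the mark of an address. There is one counter for every direction, address, $R\in\mathcal R$, and type $B$, heavy or light. Their number is at most
$$(L+1)^{t-2}\lambda^{O(1)}=\ell^{t-2}\lambda^{O(1)}.$$
This count is the source of the exponent in the upper bound.

When we pass from $G$ to a subset $P$, marks can only move to the right, and $e(R)$ can only move to the left. So no counter increases. We call $P$ *close* to $G$ if $|G\setminus P|\le2H$ and every counter of $P$ is at least $1-\varepsilon$ times the same counter of $G$. The points of the tracks in $G\setminus P$, and their arrivals, are called *outer*.

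If $P$ is close to $G$, at most $\mu$ outer points are light. Moreover, the interval of a counter of $P$ is contained in the corresponding interval of $G$. Hence, for every mark $y$ of $G$, every $R\in\mathcal R$, and every type $B$,
$$[y,e(R))\text{ contains at most }\varepsilon\,\nu_B([y,e(R)))\text{ outer arrivals of type }B.\tag{1}$$
Here and below, $\nu$ and $e$ refer to $G$.

The carriers will draw points from $P$. A coloring keeps them from competing.

**Proposition 3.** *The points of $P$ can be colored with $H$ colors such that the following holds for every type and every $k\ge1$. Any $2Hk$ points that are consecutive among the points of this type in $P$, by arrival or by departure, include $k$ points of every color.*

*Proof.* Divide the points of a type into consecutive groups of size $H$ and a possibly smaller last group, once by arrival and once by departure. Regard every point as an edge between its two groups. König's theorem [9] states that a bipartite multigraph of maximum degree at most $H$ has a proper edge coloring with $H$ colors. Every group of size $H$ then contains all colors, and $2Hk$ consecutive points contain at least $k$ such groups. ☐

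We fix such a coloring for every $P$.

### 4.2 Stages

A *stage* consists of a *range* $[y,y')$ and a *list* of disjoint sets of light types. If the list is not empty, the stage also has a *window* $[w,w')$ with $y\le w\le w'$. If the list has more than one set, we require $w=y'$. Every set on a list will receive one carrier, which uses arrivals in the window as substitutes for outer arrivals in the range.

**Proposition 4.** *For every $G\subseteq F$ there are stages whose ranges partition $[a_F^++1,\infty)$ and whose lists contain at most $H/4$ sets in total, such that the following holds for every $P$ close to $G$, every stage, and every color.*

(i) *The type of every light outer arrival in the range belongs to a set on the list.*

(ii) *Let $\Sigma$ be on the list. For every sequence of distinct outer arrivals in the range with types in $\Sigma$, taken in any order, the window contains an increasing sequence of arrivals of the given color that spells the same word.*

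(iii) *If the list is not empty and $k$ outer arrivals lie at or after $y$, then some type has at least $k$ arrivals of the given color at or after $w'$.*

*Proof.* If there are no light arrivals, one stage with an empty list suffices. Otherwise $1\le\nu(y)<2^\lambda$ for all finite marks $y$. We begin with three observations.

First, (iii) holds whenever $y$ is a mark and
$$\nu(y)\le2\nu(w').\tag{2}$$
Indeed, (1) with $R=0$ gives $k\le\varepsilon\nu(y)\le2\varepsilon\nu(w')$. The most frequent type at or after $w'$ has at least $k/(2t\varepsilon)\ge3Hk$ arrivals there. At least $2Hk$ of them belong to $P$, and Proposition 3 applies.

Second, the same use of Proposition 3 gives (ii) for $\Sigma=\{B\}$ whenever
$$\text{range and window together contain at most }\frac{\nu_B([w,w'))}{3H}\text{ outer arrivals of type }B.\tag{3}$$

Third, every increasing sequence of $\lambda+1$ finite marks has two consecutive members $y<w'$ that satisfy (2), because $1\le\nu<2^\lambda$.

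*Flat stages.* For a finite mark $y$, let $R(y)$ be the largest power of two not exceeding $\nu(y)$. The *signature* of $y$ consists of $R(y)$ and the numbers
$$\big\lceil\log_2\big(1+\nu_B([y,e(R(y))))\big)\big\rceil,\qquad B\text{ light}.$$
The value $R(y)$ is monotone in $y$, and the other entries are monotone as long as $R(y)$ is constant. Hence there are at most $\lambda(s\lambda+1)\le t\lambda^2$ signatures.

Let $y<y'$ be marks with the same signature, and let $R=R(y)$. The *flat stage* with range $[y,y')$ has the window $[y',e(R))$ and lists the $s$ singletons of light types. It satisfies (2), since $\nu(y)<2R$. Equality of the signatures gives
$$\nu_B([y,e(R)))\le2\nu_B([y',e(R))),$$
so (1) implies (3). Thus flat stages satisfy (i)–(iii).

*Zones.* We partition $[a_F^++1,\infty)$ into zones by a recursion. It is applied to an interval $I$ and a set $\Sigma$ that contains all light types occurring in $I$. It starts with the whole interval and all light types.

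If $|\Sigma|=1$, then $I$ is a *simple zone*. Otherwise let $x_0,x_1,\dots,x_L$ be the positions visited by $\Sigma$-steps from the left end $x_0$ of $I$. Every nonempty interval $I\cap[x_j,x_{j+1})$ with $j<L$ misses a type of $\Sigma$. We delete such a type from $\Sigma$ and recurse on this interval. If $x_L\in I$, then $I\cap[x_L,\infty)$ is a *rich zone*. The positions $x_j$ and the left ends of all zones are marks.

*Jumps.* For every mark $y'>a_F^++1$, including $\infty$, we construct a stage whose range is $[y,y')$ for some mark $y<y'$ and whose list has at most one set. We call it a *jump*. Let $[y_0,y_1)$ be the zone with $y_0<y'\le y_1$.

Suppose that this zone is rich, and let $\Sigma$ and $x_0<\dots<x_L=y_0$ be as in its definition. Among the $\lambda+1$ marks $x_0,x_{6H\mu},x_{12H\mu},\dots,x_L$, choose consecutive ones $y<w'$ with (2). Take the range $[y,y')$, the window $[y,w')$, and the single set $\Sigma$. Then (i) and (iii) hold.

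To see (ii), note that the window contains $3H\mu$ disjoint intervals $[x_j,x_{j+1}]$, each of which has all types of $\Sigma$. At least $2H\mu$ of them contain no light outer arrival. Form $\mu$ consecutive groups of $2H$ such intervals. By Proposition 3, the span of every group has every type of $\Sigma$ in every color. Hence the window contains every word over $\Sigma$ of length at most $\mu$ in every color, which gives (ii).

Suppose now that the zone is simple. If $[y_0,y')$ has no light arrival, take it as the range, with an empty list. Otherwise let $c_1<\dots<c_r$ be its light arrivals. They have a common type $C$. Let $q$ be the least power of two with $r\le q/\varepsilon$, and put $J=\lfloor r/q\rfloor$. Either $q=1$ or $q<2\varepsilon r$. Therefore $1\le J\le1/\varepsilon$ and $r-Jq\le2\varepsilon r$. The positions $c_q,c_{2q},\dots,c_{Jq}$ are marks. Write $c=c_{Jq}$.

*Case 1: no $R\in\mathcal R$ satisfies $\nu(y')\le R<\nu(c)$.* Then $\nu(y')\ge1$, and $R=R(y')$ satisfies $\nu(c)\le2R$. Take the range $[c,y')$, the window $[c,e(R))$, and the set $\{C\}$. Condition (2) holds. The window contains the range, so (1) implies (3).

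*Case 2: some $R\in\mathcal R$ satisfies $\nu(y')\le R<\nu(c)$.* Then $c<e(R)$, and all arrivals before $e(R)$ lie before $y'$. By (1) for the mark $y_0$, at most $\varepsilon r$ of the $c_j$ before $e(R)$ are outer. At most $2\varepsilon r$ of the $c_j$ follow $c$. Hence at most $3\varepsilon r$ of all $c_j$ are outer.

If $3\varepsilon r<1$, take the range $[y_0,y')$ and an empty list. Otherwise $J\ge1/(3\varepsilon)\ge\lambda+1$. This is immediate for $q=1$ and follows from $r/q>1/(2\varepsilon)$ for $q>1$. Put
$$\Delta=q\Big\lfloor\frac J{\lambda+1}\Big\rfloor\ge\frac{qJ}{4\lambda}\ge\frac r{8\lambda}.$$
Among the marks $c_\Delta,c_{2\Delta},\dots,c_{(\lambda+1)\Delta}$, choose consecutive ones $y<w'$ with (2). Take the range $[y,y')$, the window $[y,w')$, and the set $\{C\}$. The window lies in the range and has $\Delta$ arrivals of type $C$. Condition (3) holds because $3\varepsilon r\le24\lambda\varepsilon\Delta\le\Delta/(3H)$.

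*The partition.* Start at $y'=\infty$ and make a jump to a mark $y$. If $y$ is not the leftmost mark with its signature, continue to that mark by a flat stage. Repeat until $a_F^++1$ is reached. Every round disposes of a signature and uses at most $1+s\le t$ sets, so at most $t^2\lambda^2=H/4$ sets are used. All choices were made without reference to $P$. ☐

### 4.3 Dissolving Tracks

We *peel* a set $G\subseteq F$ as follows. Go through the four directions, and in each direction through the stages of Proposition 4 from right to left. Consider a stage with range $[y,y')$ and $k\ge1$ sets. Among the tracks of $G$ not chosen so far, choose the $k$ tracks whose last point with arrival less than $y$ departs earliest. Such a point exists on every track, because the center arrives before $y$. The chosen tracks are the *carriers* of the stage, one for each set. Let $\theta$ be the latest of these $k$ departures. Then
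$$\text{every point with arrival at least }y\text{ on a track not yet chosen departs after }\theta.\tag{4}$$
If $k=1$, the same holds on the carrier itself.

There are at most $H$ carriers in total. Let $D$ be the set of the other tracks of $G$. From $D$ remove in turn the $24t^2$ tracks whose centers arrive first, arrive last, depart first, and depart last. We call these $96t^2$ tracks the *reserve*. The remaining set $P\subset D$ is the result of the peeling. It satisfies $|G\setminus P|\le2H$.

**Proposition 5.** *There is a constant $\gamma=\gamma(t)>0$ such that every family $F_0$ with at least $\ell^{t-2}\lambda^\gamma$ tracks has subsets $F\supseteq G\supseteq P$ with the following properties.*

(i) *With tails defined by the box of $F$, the set $P$ results from peeling $G$ and is close to $G$.*

(ii) *For every light type, $P$ has at least half as many points in the box of $P$ as $F$ has in the box of $F$.*

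(iii) *$|P|\ge|F_0|/2$.*

*Proof.* Start with $F=F_0$ and peel repeatedly, keeping the box of $F$ fixed. A counter is a nonnegative integer below $2^\lambda$ and never increases. It can thus fall below $1-\varepsilon$ times its previous value at most $\lambda/\varepsilon+1$ times. Hence one of the first $\ell^{t-2}\lambda^{O(1)}$ peelings satisfies (i).

If (ii) fails for this peeling, start again with $F:=P$. The number of points of a light type that $F$ has in its own box never increases, and at every restart one of these numbers is more than halved. There are therefore at most $t\lambda$ restarts. Altogether we remove $\ell^{t-2}\lambda^{O(1)}$ tracks, which is at most $|F_0|/2$ for a suitable $\gamma$. ☐

**Proposition 6.** *Let $F,G,P$ satisfy (i) and (ii) of Proposition 5, and let $|P|\ell\ge(H+2)\beta$. Then the arrivals and departures of $G$ can be rearranged into at most $|G|$ chains of size at most $\beta$, of which at most $H+6t$ are non-uniform.*

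*Proof.* Give every carrier a color of its own. We dissolve the tracks of $D$ and call their points *free*.

*Step 1: cutting the carriers.* Consider a carrier of the first direction, and let $y,w,\theta$ belong to its stage. The carrier keeps its points with arrival less than $w$ and departure at most $\theta$. These include all its points with arrival less than $y$, in particular all points up to its center. Its other points become free.

Call a point *loose* if it has been freed by a carrier of this direction or is a tail point of $D$ in this direction. A loose point is *critical* if it is light and departs before $d_P^-$. Critical points are outer, because a tail point of $P$ departs after its center.

Let $p$ be critical, and consider the stage whose range $[y,y')$ contains its arrival. By Proposition 4(i), the type of $p$ belongs to the set of a carrier of this stage. We claim that $p$ departs after the value $\theta$ of this stage.

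- If $p$ comes from $D$ or from a carrier of a stage further left, this is (4).
- If $p$ comes from the only carrier of the stage, it follows from the remark after (4).
- If $p$ comes from one of several carriers of the stage, then $w=y'$. So $p$ can only have been freed because it departs after $\theta$.

Carriers of stages further right free no point with arrival less than $y'$. This proves the claim.

*Step 2: rebuilding the carriers.* Let a carrier have the set $\Sigma$, and suppose that it has lost $k$ points. We extend it in two parts.

First, list the critical points in its range with types in $\Sigma$ in order of departure. Assign their departures to increasing arrivals of the same types in the window, using the color of the carrier. This is possible by Proposition 4(ii).

Second, take $k$ points of $P$ of one type that have this color and arrive at or after $w'$, and assign their arrivals and departures in order. They exist by Proposition 4(iii), since the $k$ lost points are outer and arrive at or after $y$.

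The result is a chain. The arrivals of the kept part and of the two new parts lie before $w$, in $[w,w')$, and at or after $w'$, respectively. The departures of the kept part are at most $\theta$. Those of the first new part lie strictly between $\theta$ and $d_P^-$. Those of the second exceed $d_P^-$ and, by (4), also $\theta$.

The chain exceeds the original size of the carrier by at most $\mu\le\beta/(4t)$ points. We restore the original size by freeing points of type $A$ from the kept part.

If a critical point $(a,d)$ has given its departure to the arrival of a point $(a',d')$ of $P$, then $a$ and $d'$ are left over. We combine them into a new free point $(a,d')$. These new points, and all light loose points that remain free, lie in the quadrant
$$Q_1=\{(a,d): a>a_F^+,\ d>d_P^-\}.$$

We carry out Steps 1 and 2 in all four directions and obtain quadrants $Q_1,\dots,Q_4$. The directions do not interfere. Every carrier belongs to one direction, and different carriers use different points of $P$. Furthermore, a critical point lies in only one tail. In the first direction, for instance, it follows its center and departs before $d_P^-\le d_F^+$.

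*Step 3: the light points in the box.* The free light points not yet considered are the light points of $D$ in the box of $F$. None of them has been touched. By Proposition 5(ii), at least half of those of each type lie in the box of $P$. They lie in its interior, since the coordinates of the boundary belong to type $A$.

Pair every other such point $(a,d)$ with its own point $(a',d')$ of the same type in the box of $P$. Replace the pair by $(a,d')$ and $(a',d)$. Now each of the points under consideration has a coordinate strictly inside the corresponding side of the box of $P$. It therefore lies in one of the quadrants
$$Q_5=\{a>a_P^-,\ d>d_P^-\},\qquad Q_6=\{a<a_P^+,\ d<d_P^+\}.$$

*Step 4: the new tracks.* The points of type $A$ in the reserve are still free. Each of its four groups has at least $24t^2\cdot\beta/(4t)=6t\beta$ of them on either side of the centers. This gives $6t\beta$ arrivals and $6t\beta$ departures of type $A$ on the opposite side of every quadrant. For $Q_1$, the group whose centers depart first provides points with $a\le a_F^+$ and $d<d_P^-$. For $Q_5$, the same group provides departures before $d_P^-$, and the group whose centers arrive first provides arrivals before $a_P^-$. The other quadrants are symmetric.

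Consequently, any $r<\beta$ free points of a type $B\ne A$ in one quadrant can be reassigned in order and completed to a full chain spelling $A^{\beta-r}B^r$ or $B^rA^{\beta-r}$. The reserve suffices to do this $6t$ times.

For a light type, distribute its free points among the six quadrants. At most one such chain per quadrant leaves a multiple of $\beta$ points of this type.

For a heavy type $B\ne A$, the set $P$ has at least $(H+2)\beta$ points of type $B$, and the carriers have taken at most $H\beta$ of them. Each of the others follows or precedes its center and hence lies in $Q_5$ or $Q_6$. One of these quadrants contains at least $\beta$ of them. Thus at most one chain is needed to leave a multiple of $\beta$ free points of type $B$.

We have built at most $6t$ non-uniform chains. All remaining arrivals and departures go on uniform chains, which are full except for at most one of type $A$. The carriers have kept their sizes, so the new tracks hold as many points as $D$ did. Since all but at most one are full, there are at most $|D|$ of them. ☐

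**Theorem 4.** *For every fixed $t\ge2$ and all sufficiently large $\beta$,*
$$N(t,\beta)\le\beta^{1-1/(t-1)}(\log\beta)^{O(1)}.$$

*Proof.* Take an optimal matching with as few non-uniform tracks as possible. At most $t-1$ of its tracks are not chains. This follows from Proposition 1 if $m\ge t$ and is trivial otherwise.

Fewer than $2t$ of its non-uniform chains have at most $\beta/2$ points. Indeed, $2t$ such chains hold at most $t\beta$ vehicles, and these fit on $t+t$ uniform chains.

Classify the other non-uniform chains by a most frequent type and by the set of types with at least $\ell$ points. There are at most $t2^t$ classes. Put
$$K=\big\lceil\beta^{1-1/(t-1)}\lambda^{\gamma+6}\big\rceil .$$
Then $\ell^{t-2}\lambda^\gamma\le K\le\beta$. If a class had at least $K$ members, any $K$ of them would form a family. Proposition 5 would give $F,G,P$ with
$$|P|\ell\ge K\ell/2\ge\beta\lambda^3/2\ge(H+2)\beta,\qquad |G|\ge K/2>H+6t .$$
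Proposition 6 would then reduce the number of non-uniform tracks without creating a first crossing, a contradiction. Hence $N(t,\beta)\le3t+t2^tK$. ☐

## 5 Conclusions

For unit size vehicles, identical FIFO tracks, and a fixed number $t$ of types, we have determined up to polylogarithmic factors how many non-uniform tracks the minimization of first crossings can require. With at least $t$ tracks, a limit of $t$ non-uniform configurations in the set partitioning model of [1] costs at most $t-1$ first crossings. A limit that always preserves the optimum must grow with the track size, and $\beta^{1-1/(t-1)}(\log\beta)^{O(1)}$ is enough. For instances that need no shunting, Theorem 1 also holds when all crossings are counted, because the two objectives then have the same optimal matchings.

The constants in the upper bound are too large to be informative at practical track sizes, whereas the obstruction of Proposition 2 already occurs there. The exact power of the logarithm remains open, even for two types.
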